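# Phase transition for conditional covariance matrices estimated by importance sampling: arbitrary sets, arbitrary auxiliary distributions, and the optimal range of rarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the importance sampling estimator of $\Sigma_A$, the covariance matrix of a $d$-dimensional standard Gaussian vector conditioned on a set $A$ of probability $p$. Beh, Morio and Simatos found a phase transition governed by the scaled maximum likelihood ratio $M$. They assume that $A$ is low-dimensional, that the auxiliary distribution is a spiked Gaussian, and that $p$ is bounded below. We remove all three assumptions. For every set and every auxiliary density, the operator norm error is of order $M+B+\sqrt V$, up to an additive term $e^{-d/\log d}$, as soon as $\log(1/p)=O(d/\log d)$. Here $B$ and $V$ are explicit deterministic bias and variance terms. This gives necessary and sufficient conditions for consistency and for divergence. The range of $p$ is optimal: beyond it, the relative error can diverge although $M$, $B$ and $V$ are negligible. In the original setting, we show that the error equals $(1+o(1))M+o(1)$ when the sample size is superlinear, which resolves the critical window.

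## 1 Introduction

### 1.1 Conditional covariance matrices and the maximum likelihood ratio

Let $f$ be the standard Gaussian density on $\mathbb R^d$. Let $A$ be a measurable set with indicator $\xi_A$ and probability $p=\int_A f>0$. Write $\mu_A$ and $\Sigma_A$ for the mean and covariance matrix of $f|_A=f\xi_A/p$. Given i.i.d. samples $X_1,\dots,X_n$ from a density $g$ that is positive on $A$, we consider
$$\hat\Sigma_A=\frac1n\sum_{i=1}^n\ell_A(X_i)(X_i-\mu_A)(X_i-\mu_A)^\top,\qquad \ell_A=\frac{f|_A}{g}.\tag{1}$$
This matrix models the covariance update of cross-entropy algorithms for rare events. Set
$$\mathcal E=\frac{\|\hat\Sigma_A-\Sigma_A\|}{\|\Sigma_A\|},\qquad M=\frac dn\max_{i\le n}\ell_A(X_i),\qquad \hat1=\frac1n\sum_{i=1}^n\ell_A(X_i).$$

Beh, Morio and Simatos [4] analysed (1) under three conditions:

- (a) membership in $A$ depends only on a projection of bounded rank;
- (b) $g=N(\mu_g,\Sigma_g)$, where $\|\mu_g\|$, $\|\Sigma_g\|$ and $\operatorname{rank}(\Sigma_g-I)$ are bounded, and $\Sigma_g$ has a fixed smallest eigenvalue $\lambda_1\in(0,1)$;
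- (c) $\inf_d p>0$.

For $1<\gamma<\min(2,\frac1{1-\lambda_1})$, their Theorem 1.2 gives, with probability at least $1-4/d$,
$$M-1\lesssim\mathcal E\lesssim\Big(1+\hat1+\frac{\log n}d\Big)M+\Big(\frac dn\Big)^{1-1/\gamma}\log^4\frac nd+\text{two low-dimensional error terms},$$
with constants depending on (a)–(c). When $d\gg\log n$, it follows that $\mathcal E$ vanishes if $M$ does, and diverges if $M$ does. The critical case $M\asymp1$ is not decided. The rare event regime $p\to0$ is explicitly left open.

General results on empirical covariance matrices do not settle these questions. The theorem of Tikhomirov [18], on which [4] rests, needs bounded moments of order larger than two for the marginals of the weighted vectors. This already fails for $g=f$ and $p\to0$. Rudelson's inequality [16] needs no such moments, but it loses a factor $\log d$ and so does not locate the transition. Precise results exist when the weights are deterministic or independent of the directions [6, 9], whereas in (1) the weight may depend on every coordinate of its sample.

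Among works closer to the present problem, [8, Lemma 5] estimates $\Sigma_A$, in a stronger multiplicative sense, from $\tilde O(d\log(1/p))$ exact samples of $f|_A$. For the scalar estimator $\hat1$, the analysis of Chatterjee and Diaconis [7] was recently sharpened in [2] to a consistency criterion that allows $p\to0$. The optimal choice of $g$ for (1) in fixed dimension is studied in [3].

### 1.2 Notation

The variables $Y$, $Y_A$ and $X$ have densities $f$, $f|_A$ and $g$. We write $\bar x=x-\mu_A$ and $\mathbb E(Z;E)=\mathbb E(Z\mathbf 1_E)$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

From now on, $c$, $C$ and the constants in $\lesssim$ are absolute unless stated otherwise. In asymptotic statements $d\to\infty$, and $A$, $g$ and $n$ may depend on $d$. We write $\Rightarrow$ for convergence in probability, and $x\ll y$ for $x/y\to0$.

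### 1.3 Main results

Without (a)–(c), the error cannot be described by $M$ alone. For instance, if no sample falls in $A$, then $M=0$ and $\mathcal E=1$. Two deterministic quantities complete the description. For a confidence level $\delta$, let
$$\tau=\inf\Big\{s\ge0:\ \mathbb P\Big(\max_{i\le n}\ell_A(X_i)\le s\Big)\ge\delta\Big\},$$
and define
$$B=\big\|\mathbb E\big(\bar Y_A\bar Y_A^\top;\ \ell_A(Y_A)>\tau\big)\big\|,\qquad V=\frac dn\big\|\mathbb E\big(\ell_A(Y_A)(I+\bar Y_A\bar Y_A^\top);\ \ell_A(Y_A)\le\tau\big)\big\|.$$
Thus $B$ measures the part of $\Sigma_A$ carried by a region that the sample barely visits, and $V$ is a truncated variance. Our main result makes no further assumption on $A$, $g$ or $p$.

**Theorem 1.1.** *Let $d\ge3$, $n\ge1$, $\delta\in[1/d,1/e]$ and $\varepsilon\in(0,1]$. Set*
$$\Lambda=\log\frac d{p\varepsilon},\qquad\eta=\sqrt{\frac{\Lambda\log d}d},\qquad R=(1+\eta)(\sqrt V+\eta M)+\varepsilon.$$
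*With probability at least $1-C\delta$,*
$$\max(M-B,\,B)-CR\ \le\ \|\hat\Sigma_A-\Sigma_A\|\ \le\ M+B+CR.\tag{2}$$
*If moreover $\Lambda\log^2(1/\delta)\le cd$, then with probability at least $1-C\delta$,*
$$\|\hat\Sigma_A-\Sigma_A\|\ \ge\ c\,(M+B+\sqrt V)-C\varepsilon.\tag{3}$$

The two bounds match up to constants when $\eta$ is bounded. This leads to the only assumption needed for the phase transition.

**Assumption 1.** $\log(1/p)=O(d/\log d)$.

**Theorem 1.2.** *Under Assumption 1, define $B$ and $V$ with $\delta=1/\log d$. There is a constant $K$, depending only on the constant in Assumption 1, such that with probability tending to one*
$$c\,(M+B+\sqrt V)-Ce^{-d/\log d}\le\|\hat\Sigma_A-\Sigma_A\|\le K\big(M+B+\sqrt V+e^{-d/\log d}\big).$$
*Moreover:*

1. *$\mathcal E\Rightarrow\infty$ if and only if $M/\|\Sigma_A\|\Rightarrow\infty$;*
2. *$\mathcal E\Rightarrow0$ if and only if $M/\|\Sigma_A\|\Rightarrow0$ and $B/\|\Sigma_A\|\to0$;*
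3. *if $M/\|\Sigma_A\|\Rightarrow0$, then $\mathcal E-B/\|\Sigma_A\|\Rightarrow0$.*

No relation between $n$ and $d$ is required. If Assumption 1 fails, then $\log(1/p)\gg d/\log d$ along a subsequence, so the next result shows that it cannot be weakened.

**Proposition 1.3.** *Let $p=p(d)$ satisfy $\log(1/p)\gg d/\log d$, and let $g=f$. There are sets $A$ of probability $p$ and sample sizes $n$ such that $\|\Sigma_A\|\ge c$ and $B=0$ for large $d$, and $M\Rightarrow0$, but $\mathcal E\Rightarrow\infty$.*

For two large classes of sets, consistency can be read from the weights alone.

**Proposition 1.4.** *Suppose that $\inf_dp>0$, or that $A$ is convex and Assumption 1 holds. Then $\|\Sigma_A\|$ is of order one, and for arbitrary $g$:*

- *$\mathcal E\Rightarrow\infty$ if and only if $M\Rightarrow\infty$;*
- *$\mathcal E\Rightarrow0$ if and only if $M\Rightarrow0$ and $\hat1\Rightarrow1$.*

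Theorem 1.1 also improves on [4] in its own setting. By [4, Lemma 3.3], conditions (b) and (c) imply the hypothesis below for every $\gamma'\in(1,\frac1{1-\lambda_1})$.

**Proposition 1.5.** *Suppose that $\inf_dp>0$ and $\sup_d\mathbb E\ell_A(X)^{\gamma'}<\infty$ for some $\gamma'>1$. Fix $1<\gamma<\min(2,\gamma')$. With probability $1-O(1/d)$,*
$$\|\hat\Sigma_A-\Sigma_A\|\le K\big(M+(d/n)^{1-1/\gamma}\big),$$
*where $K$ depends on neither $d$ nor $n$. If $n\gg d$, then*
$$\frac{\|\hat\Sigma_A-\Sigma_A\|-M}{1+M}\Rightarrow0.$$

**Remark 1.6.** In the critical window, the error therefore has the same limit law as $M$. Consider the example of [4, Proposition 1.6]: $A=\{x:\langle x,u\rangle\ge s\}$ with $\|u\|=1$ and $s>0$ fixed, and $g=N(0,I+(\lambda_1-1)uu^\top)$. With probability tending to one,
$$M=\frac{d\sqrt{\lambda_1}}{np}\,e^{(1-\lambda_1)S^2/2},$$
where $S$ is the maximum of $n$ independent standard Gaussians. Classically, $ne^{-S^2/2}/\sqrt{4\pi\log n}$ converges in law to a standard exponential variable $E$. So if $dn^{-\lambda_1}(4\pi\log n)^{-(1-\lambda_1)/2}\to\theta\in(0,\infty)$, then $\|\hat\Sigma_A-\Sigma_A\|$ converges in law to the Fréchet variable $\theta\sqrt{\lambda_1}\,p^{-1}E^{-(1-\lambda_1)}$.

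The proof of Theorem 1.1 replaces (a) and (b) by a coupling. After rounding the weights, each relevant sample is written as $\bar X=G+Z$, where $G$ is standard Gaussian and *independent of the weight*, and $\|Z\|^2\lesssim\Lambda$. The logarithm in matrix concentration then multiplies $\Lambda$ instead of $d$. The delicate term is the cross term, because $Z$ depends on $G$ in an uncontrolled way. We handle it by a stopped martingale argument (Lemma 3.7).

Several ingredients are borrowed. Truncation of the likelihood ratio is central in [7]. Testing against the sample of largest weight is the lower bound idea of [4]. Gaussian comparison for covariance matrices is used, for instance, in [11]. Separating the diagonal and off-diagonal parts of a Gram matrix is a standard device, see [1]. Proposition 1.3 adapts the classical coupon collector example for [16].

## 2 Implications for cross-entropy schemes when $p\to0$

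### 2.1 The self-normalized update

A cross-entropy scheme knows neither $p$ nor $\mu_A$. Given the current set $A$ and the current density $g$, it computes
$$\check\mu=\frac1{n\hat1}\sum_{i}\ell_A(X_i)X_i,\qquad\check\Sigma=\frac1{n\hat1}\sum_{i}\ell_A(X_i)(X_i-\check\mu)(X_i-\check\mu)^\top.$$
The next result covers one such iteration.

**Proposition 2.1.** *Under Assumption 1, if $\mathcal E\Rightarrow0$ and $\hat1\Rightarrow1$, then $\|\check\Sigma-\Sigma_A\|/\|\Sigma_A\|\Rightarrow0$.*

Since $g$ is arbitrary, this includes schemes without projection and schemes based on mixtures. The proofs of Theorems 1.1 and 1.2 and of Proposition 2.1 use the form of the target only through $f|_A\le f/p$. They therefore remain valid when $\xi_A$ is replaced by a measurable function with values in $[0,1]$, such as the smoothed indicators of [15].

### 2.2 Two examples

In both examples we work under Assumption 1.

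*No change of measure.* Let $g=f$, and let $A$ be arbitrary. Then $M=d/(np)$ as soon as one sample falls in $A$. Also $d/\|\Sigma_A\|$ is at least of order $\log d$, by Lemma 3.1 below, so $B=0$ eventually when $np\gg d/\|\Sigma_A\|$. There are thus three phases:
$$\mathcal E\Rightarrow1\ \text{ if } np\ll1,\qquad\mathcal E\Rightarrow\infty\ \text{ if }1\ll np\ll\frac d{\|\Sigma_A\|},\qquad\mathcal E\Rightarrow0\ \text{ if }np\gg\frac d{\|\Sigma_A\|}.$$

*Shift to the design point.* Let $A$ be closed and convex, let $x_*$ be its point of minimal norm, and let $g=N(x_*,I)$. Since $\langle x,x_*\rangle\ge\|x_*\|^2$ on $A$, we have $\ell_A\le L_*:=e^{-\|x_*\|^2/2}/p$. Hence $M\le dL_*/n$ and $\operatorname{Var}\hat1\le L_*/n$. By Proposition 1.4, $n\gg dL_*$ ensures consistency.

For a half-space with $p\to0$, we have $L_*\asymp\|x_*\|\asymp\sqrt{\log(1/p)}$, and the condition $n\gg d\sqrt{\log(1/p)}$ is also necessary. Indeed, consistency forces $n\gg d$, because $M\ge d\hat1/n$. With probability tending to one, some sample then falls in $A$ within distance $1/\|x_*\|$ of the boundary, which gives $M\ge dL_*/(en)$.

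## 3 Proofs

### 3.1 Preliminary results

We use three classical concentration inequalities.

**(G)** If $\phi$ is $1$-Lipschitz, then $\mathbb P(\phi(Y)\ge\mathbb E\phi(Y)+s)\le e^{-s^2/2}$. Also $\sqrt d-1\le\mathbb E\|Y\|\le\sqrt d$.

**(F)** (Matrix Freedman inequality, [19, Theorem 1.2].) Let $D_i$ be martingale differences with values in the symmetric $k\times k$ matrices. Suppose that $\|D_i\|\le\beta$ and $\|\sum_i\mathbb E_{i-1}D_i^2\|\le s^2$, where $\mathbb E_{i-1}$ is expectation given the past. Then, with probability at least $1-2e^{-x}$,
$$\Big\|\sum_iD_i\Big\|\lesssim s\sqrt{x+\log k}+\beta(x+\log k).$$

**(T)** (Talagrand's inequality, [13, Theorem 3].) Let $\psi_1,\dots,\psi_n$ be i.i.d. vectors with $\|\psi_i\|\le\beta$ and $n\mathbb E\langle\psi_1,y\rangle^2\le s^2$ for all unit $y$. Let $F=\|\sum_i(\psi_i-\mathbb E\psi_i)\|$. Then $|F-\mathbb EF|\le\frac12\mathbb EF+C(s\sqrt x+\beta x)$ with probability at least $1-2e^{-x}$. Integrating gives $(\mathbb EF^2)^{1/2}\lesssim\mathbb EF+s+\beta$. So for $x\ge1$, with the same probability,
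$$(\mathbb EF^2)^{1/2}\lesssim F+s\sqrt x+\beta x.$$

Throughout, we set
$$t=\log(1/\delta),\qquad\alpha=\tau/n,\qquad w=\ell_A(X)/n,\qquad w_i=\ell_A(X_i)/n.$$
Thus $n\mathbb E(w\phi(X))=\mathbb E\phi(Y_A)$.

**Lemma 3.1.** *We have $\|\mu_A\|^2\le2\log(1/p)$, and for every unit vector $u$,*
$$\mathbb E\langle\bar Y_A,u\rangle^4+\mathbb E(\|\bar Y_A\|-\sqrt d)^4\lesssim\log^2(e/p).$$

*Proof.* Jensen's inequality and $f|_A\le f/p$ give $e^{\|\mu_A\|^2}\le\mathbb Ee^{\langle\mu_A,Y_A\rangle}\le e^{\|\mu_A\|^2/2}/p$. This is the first claim. By (G), every $1$-Lipschitz $\phi$ satisfies
$$\mathbb P(|\phi(Y_A)-\mathbb E\phi(Y)|\ge s)\le\min(1,2e^{-s^2/2}/p).$$
Integrate this for $\phi=\langle\cdot,u\rangle$ and $\phi=\|\cdot\|$, and use the first claim. ∎

**Lemma 3.2.** *We have $\alpha\le2$ and $n\mathbb P(w>\alpha)\le t$. With probability at least $1-2\delta$, we have $d\alpha\le M$ and at most $3t$ of the $w_i$ exceed $\alpha$.*

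*Proof.* Markov's inequality gives $\mathbb P(\max_iw_i>2)\le1/2$, so $\alpha\le2$. By definition of $\tau$,
$$\mathbb P(\max_iw_i<\alpha)\le\delta\le(1-\mathbb P(w>\alpha))^n.$$
The first inequality gives the claim on $M$, and the second gives $n\mathbb P(w>\alpha)\le t$. The number $k$ of exceedances therefore satisfies $\mathbb Ee^k\le e^{(e-1)t}$, whence $\mathbb P(k\ge3t)\le e^{-t}$. ∎

The next lemma is a standard consequence of concentration and duality.

**Lemma 3.3.** *If $X'$ has a density bounded by $Kf$, then for each $s>0$ it can be coupled with $G\sim f$ so that $\mathbb P(\|X'-G\|>s)\le Ke^{-s^2/8}$.*

*Proof.* Necessarily $K\ge1$. Let $F$ be a closed set and $F^s$ its closed $s$-neighbourhood. By [14], $\mathbb P(Y\in F)\,\mathbb P(Y\notin F^s)\le e^{-s^2/4}$, so one of the two factors is at most $e^{-s^2/8}$. In either case,
$$\mathbb P(X'\in F)\le\mathbb P(Y\in F^s)+Ke^{-s^2/8}.$$
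By Strassen's theorem [17, Theorem 11], this inequality for all closed $F$ implies that the coupling exists. ∎

**Lemma 3.4.** *Let $G_i\sim f$ be independent, let $\kappa\in[0,\infty)^n$ be deterministic with $\kappa_*=\max_i\kappa_i$, and let $1\le t\le d$. With probability at least $1-Ce^{-t}$,*
$$\Big\|\sum_i\kappa_i(G_iG_i^\top-I)\Big\|\le\big(d+C\sqrt{dt}\big)\kappa_*+C\sqrt d\,\|\kappa\|.$$

*Proof.* We may assume that all $\kappa_i>0$. Let $Q=\sum_i\kappa_iG_iG_i^\top$, and let $\Gamma$ have rows $G_i^\top$. For unit $u$,
$$u^\top Qu=\max_{y\in\mathbb R^n}\Big\{2y^\top\Gamma u-\sum_iy_i^2/\kappa_i\Big\}.$$
Take further independent standard Gaussians $z\in\mathbb R$, $\chi\in\mathbb R^n$ and $\omega\in\mathbb R^d$. Define
$$P_{u,y}=y^\top\Gamma u+\|y\|z,\qquad P'_{u,y}=\langle y,\chi\rangle+\|y\|\langle u,\omega\rangle.$$
Their covariances satisfy
$$\mathbb EP_{u,y}P_{u',y'}-\mathbb EP'_{u,y}P'_{u',y'}=(\|y\|\|y'\|-\langle y,y'\rangle)(1-\langle u,u'\rangle)\ge0,$$
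with equality when $u=u'$. Under these conditions, the inequalities of Slepian and Gordon [10] say the following, after adding any common deterministic function to both processes. The maximum over $(u,y)$ is stochastically smaller for $P$ than for $P'$, while $\min_u\max_y$ is stochastically larger. They extend from finite index sets to ours by continuity and coercivity in $y$.

Put $\Phi=2P'_{u,y}-\sum_iy_i^2/\kappa_i$. Conditioning on the sign of $z$ yields
$$\mathbb P(\lambda_{\max}(Q)>s)\le2\,\mathbb P(\max_{u,y}\Phi\ge s),\qquad\mathbb P(\lambda_{\min}(Q)<s)\le2\,\mathbb P(\min_u\max_y\Phi\le s).$$

Let $S^2=\sum_i\kappa_i^2\chi_i^2$. The choice $y_i=\kappa_i\chi_i$ gives
$$\min_u\max_y\Phi\ge\sum_i\kappa_i\chi_i^2-2\|\omega\|S.$$
In the other direction, for $x>0$ use $2\|y\|\|\omega\|\le\|y\|^2/(\kappa_*+x)+(\kappa_*+x)\|\omega\|^2$ and maximize over each $y_i$. This gives
$$\max_{u,y}\Phi\le(\kappa_*+x)\|\omega\|^2+\sum_i\Big(\kappa_i+\frac{\kappa_i^2}{\kappa_*+x-\kappa_i}\Big)\chi_i^2.$$
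Taking $x=S/\|\omega\|$, we obtain
$$\max_{u,y}\Phi\le\sum_i\kappa_i\chi_i^2+\kappa_*\|\omega\|^2+2\|\omega\|S.$$
Finally, by (G) and [12, Lemma 1], with probability at least $1-4e^{-t}$,
$$\|\omega\|\le\sqrt d+\sqrt{2t},\qquad S\le\|\kappa\|+\kappa_*\sqrt{2t},\qquad\Big|\sum_i\kappa_i(\chi_i^2-1)\Big|\le2\|\kappa\|\sqrt t+2\kappa_*t.$$
Substituting these bounds proves the lemma. ∎

### 3.2 Proof of Theorem 1.1

In this section, "w.h.p." means with probability at least $1-C\delta$. Set
$$N=e^\Lambda=\frac d{p\varepsilon},\qquad r=17\sqrt\Lambda,\qquad\zeta=\sqrt{\Lambda t/d}.$$
We will use that $1\le t\le\log d\le\Lambda$, $\ \zeta\le\eta$, $\ 1/N\le\delta$ and $(1+\eta)N^{-2}\lesssim\varepsilon$. Let $\mathbf B=n\mathbb E(w\bar X\bar X^\top;w>\alpha)$, so that $\|\mathbf B\|=B$.

#### 3.2.1 Separating the Gaussian part from the weights

Round the weight by setting
$$a=N^{-7}\lfloor N^7w\rfloor\,\mathbf 1(w\le N),\qquad b=a\,\mathbf 1(w\le\alpha).$$
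Then $b\le\alpha$, $\ n\mathbb Eb\le1$ and $n\mathbb P(a>0)\le N^7$.

The pair $(a,b)$ takes at most $2N^8$ values with $a>0$. Consider one of them, of probability $q>0$. On the corresponding set we have $w\ge N^{-7}$, so $ng=f|_A/w\le N^8f$. The conditional density of $X$ is therefore at most $N^8f/(nq)$. Apply Lemma 3.3 to this conditional law with $s=15\sqrt\Lambda$. Do so for each value, and on $\{a=0\}$ take $G$ independent of $X$.

This produces a vector $G$ whose conditional law is $f$ for every value of $(a,b)$. Hence **$G$ is standard Gaussian and independent of $(a,b)$**. The event
$$\mathcal B=\{a>0\}\cap\big\{\|X-G\|>15\sqrt\Lambda\ \text{ or }\ \|G\|>\sqrt d+r\big\}$$
satisfies
$$n\mathbb P(\mathcal B)\le2N^{16}e^{-225\Lambda/8}+N^7e^{-r^2/2}\le3N^{-12}.$$

Put $Z=\bar X-G$ on $\{a>0\}\setminus\mathcal B$, and $Z=0$ elsewhere. Let $U=G+Z$. By Lemma 3.1,
$$\|Z\|\le r,\qquad\text{and }Z=0\text{ whenever }\|G\|>\sqrt d+r.\tag{4}$$
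Perform this construction independently for each sample, and define
$$\Delta=\sum_ia_iU_iU_i^\top-n\mathbb E(bUU^\top),\qquad J=\{i:a_i\ne b_i\},$$
$$m=d\max(\alpha,a_1,\dots,a_n),\qquad v=dn\|\mathbb E\,b^2(I+UU^\top)\|.$$
Note that $b_i=0$ for $i\in J$. Since $ZZ^\top\preceq2(GG^\top+UU^\top)$ and $\mathbb E\,b^2GG^\top=(\mathbb Eb^2)I$, we have
$$n\mathbb Eb^2\le\frac vd,\qquad n\|\mathbb E\,b^2UU^\top\|\le\frac vd,\qquad n\|\mathbb E\,b^2ZZ^\top\|\le\frac{2v}d.\tag{5}$$

**Lemma 3.5.** *We have $|\sqrt v-\sqrt V|\lesssim N^{-2}$. Moreover, w.h.p.,*
$$|J|\le3t,\qquad M-N^{-2}\le d\max_ia_i\le m\le M,\qquad\|\hat\Sigma_A-\Sigma_A-(\Delta-\mathbf B)\|\lesssim N^{-2}.$$

*Proof.* Let $w'=(w-a)\mathbf 1(w\le N)$, so that $w'^2\le N^{-7}w$. Lemma 3.1 gives $\mathbb E\|\bar Y_A\|^4\lesssim N^2$, hence
$$n\mathbb E\,w'^2\|\bar X\|^4\lesssim N^{-5},\qquad n\mathbb E\,w'^2(1+\|\bar X\|^2)\lesssim N^{-6}.\tag{6}$$
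Since $b^2\le2b\le2w$ and $G$ is independent of $b$, we also have $n\mathbb E\,b^2(\|G\|^2+\|\bar X\|^2)^2\lesssim N^2$. By the Cauchy–Schwarz inequality,
$$n\mathbb E\big(b(\|G\|^2+\|\bar X\|^2);\mathcal B\big)\lesssim N^{-5}.\tag{7}$$

Now $V=dn\sup_{\|u\|=1}\mathbb E(w^2(1+\langle\bar X,u\rangle^2);w\le\alpha)$. On $\{w\le\alpha\}$ we have $w=b+w'$, because $\alpha\le2\le N$. Outside $\mathcal B$ we have $bU=b\bar X$. The triangle inequality in $L^2$, with (6) and (7), gives
$$|\sqrt V-\sqrt v|^2\lesssim dn\mathbb E\,w'^2(1+\|\bar X\|^2)+dn\mathbb E\,b^2\|U-\bar X\|^2\lesssim N^{-4}.$$

W.h.p. all $w_i\le N$, none of the events $\mathcal B_i$ occurs, and the conclusions of Lemma 3.2 hold. The claims on $J$ and $m$ follow. On this event, $\hat\Sigma_A-\Sigma_A-(\Delta-\mathbf B)$ equals
$$\Big[\sum_iw_i'\bar X_i\bar X_i^\top-n\mathbb E(w'\bar X\bar X^\top)\Big]+n\mathbb E(w'\bar X\bar X^\top;w>\alpha)+n\mathbb E\,b(UU^\top-\bar X\bar X^\top).$$
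By (6), the first term has expected squared Frobenius norm $O(N^{-5})$. So it is $O(N^{-2})$ with probability at least $1-1/N$. The second term is $O(\sqrt{tN^{-5}})=O(N^{-2})$, by Cauchy–Schwarz, (6) and Lemma 3.2. The third is $O(N^{-5})$ by (7). ∎

#### 3.2.2 Lower bound

For a deterministic unit vector $u$, let
$$\Omega=\big\{|\langle G,u\rangle|\le r,\ \ |\|G\|-\sqrt d|\le r\big\}.$$
This event is independent of $(a,b)$, and $\mathbb P(\Omega^c)\le4N^{-128}$ by (G). On $\Omega$ we have $|\langle U,u\rangle|\le2r$ and $|\|U\|-\sqrt d|\le2r$. Furthermore,
$$n\mathbb E(b\|U\|^2;\Omega^c)\le\mathbb E\big((\|G\|+r)^2;\Omega^c\big)\lesssim N^{-63}.\tag{8}$$

**Lemma 3.6.** *For each deterministic unit vector $u$, w.h.p. $\Omega_i$ holds for all $i$ with $a_i>0$, and*
$$|u^\top\Delta u|\lesssim\zeta\sqrt v+\zeta^2m+N^{-2}.$$

*Proof.* The first claim follows from $n\mathbb P(a>0,\Omega^c)\le4N^{-121}$. The variable $\psi=b\langle U,u\rangle^2\mathbf 1_\Omega$ is at most $4\alpha r^2$, and $n\mathbb E\psi^2\le4r^2v/d$ by (5). By (F), w.h.p.
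$$\Big|\sum_i(\psi_i-\mathbb E\psi)\Big|\lesssim r\sqrt{tv/d}+\alpha r^2t\lesssim\zeta\sqrt v+\zeta^2m.$$
The indices in $J$ contribute at most $3t\cdot(m/d)\cdot4r^2\lesssim\zeta^2m$. The remaining expectation is bounded by (8). ∎

**The terms $B$ and $M$.** Let $R_0=\zeta\sqrt v+(\zeta+\zeta^2)m+N^{-2}$. Applying Lemma 3.6 to a top eigenvector of $\mathbf B$ gives $\|\Delta-\mathbf B\|\ge B-CR_0$ w.h.p.

Next, let $j$ be the first index maximizing $a_i$, and let $\Delta'=\Delta-a_jU_jU_j^\top$. For each fixed $u$, Lemma 3.6 gives $|u^\top\Delta'u|\lesssim R_0$ w.h.p., since the removed term is then at most $4r^2m/d$.

Conditionally on all the pairs $(a_i,b_i)$, the index $j$ is fixed, the samples are independent, and $G_j$ is standard Gaussian. So $G_j$ is independent of $(\Delta',m)$, and the preceding bound also holds w.h.p. for $u=G_j/\|G_j\|$. For this $u$, by (4) and (G), w.h.p.
$$\langle U_j,u\rangle^2\ge\|G_j\|^2-2r\|G_j\|\ge d(1-C\zeta).$$
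Since $m-N^{-2}\le da_j\le m$ w.h.p., we get $u^\top\Delta u\ge m-CR_0$. Altogether, w.h.p.
$$\|\Delta-\mathbf B\|\ge\max(m-B,\,B)-CR_0.\tag{9}$$
With Lemma 3.5, this proves the lower bound in (2).

**The term $\sqrt V$.** Assume $\Lambda t^2\le cd$ with $c$ small, so that in particular $r\le\sqrt d/4$. Let $v_1=dn\|\mathbb E\,b^2UU^\top\|$. Taking the trace and using $\|U\|^2\ge\|G\|^2/2-r^2$ gives $v_1\ge dn\mathbb Eb^2/4$. Hence $v\le5v_1$.

Let $u$ be a top eigenvector of $\mathbb E\,b^2UU^\top$, and now put $\psi=b\langle U,u\rangle U\mathbf 1_\Omega$. On $\Omega$ we have $\sqrt d/2\le\|U\|\le2\sqrt d$. By (5) and (8),
$$\|\psi\|\le4\alpha r\sqrt d,\qquad\sup_{\|y\|=1}n\mathbb E\langle\psi,y\rangle^2\le\frac{4r^2v}d,\qquad n\mathbb E\|\psi\|^2\ge\frac v{20}-CN^{-4}.$$
The middle bound also gives $n\|\mathbb E\psi\|^2\le4r^2v/d$. So, for $c$ small, $F=\|\sum_i(\psi_i-\mathbb E\psi)\|$ satisfies $\mathbb EF^2\ge v/40-CN^{-4}$. Since $\alpha r\sqrt d\,t\lesssim m$, inequality (T) gives, w.h.p.,
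$$\sqrt v\lesssim F+\zeta\sqrt v+m+N^{-2}.$$
By (8) and Lemmas 3.5 and 3.6, w.h.p.
$$F\le\|\Delta u\|+3t\cdot\frac md\cdot4r\sqrt d+CN^{-2}\lesssim\|\Delta-\mathbf B\|+B+m+N^{-2}.$$
Finally, (9) implies $m+B\le3\|\Delta-\mathbf B\|+CR_0$. Combining these three inequalities,
$$m+B+\sqrt v\lesssim\|\Delta-\mathbf B\|+\zeta(\sqrt v+m)+N^{-2}.$$
As $\zeta\le\sqrt c$, the middle term can be absorbed into the left side. Lemma 3.5 then gives (3).

#### 3.2.3 Upper bound

Expanding $U=G+Z$, write $\Delta=\Delta_1+\Delta_2+\Delta_2^\top+\Delta_3$, where
$$\Delta_1=\sum_ia_iG_iG_i^\top-(n\mathbb Eb)I,\qquad\Delta_2=\sum_ia_iG_iZ_i^\top-n\mathbb E(bGZ^\top),$$
$$\Delta_3=\sum_ia_iZ_iZ_i^\top-n\mathbb E(bZZ^\top).$$
Let $\rho=\sqrt v+\eta d\alpha$. This is deterministic, and $\rho\le\sqrt v+\eta m$. Note that $r^2\log d=289\,\eta^2d$.

Apply (F) to the centered versions of $b_i$, $b_i^2$, $b_iZ_iZ_i^\top$ and $b_i^2Z_iZ_i^\top$. By (4) and (5), their variance parameters are at most $v/d$, $\alpha^2v/d$, $2r^2v/d$ and $2\alpha^2r^2v/d$. Thus, w.h.p.,
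$$\Big|\sum_ib_i-n\mathbb Eb\Big|\lesssim\sqrt{tv/d}+t\alpha,\qquad\sum_ib_i^2\lesssim\frac vd+t\alpha^2\lesssim\frac{\rho^2}d,\tag{10}$$
$$\Big\|\sum_ib_iZ_iZ_i^\top-n\mathbb E(bZZ^\top)\Big\|\lesssim\eta\rho,\qquad\Big\|\sum_ib_i^2Z_iZ_i^\top\Big\|\lesssim\frac vd+\alpha^2r^2\log d\lesssim\frac{\rho^2}d.\tag{11}$$

W.h.p. the indices in $J$ add at most $3tm/d$ to $\sum_ib_i$ and at most $3tm^2/d^2$ to $\sum_ib_i^2$. Lemma 3.4, applied conditionally on the rounded weights, and (10) therefore give
$$\|\Delta_1\|\le m+C(\sqrt v+\eta m).\tag{12}$$
Similarly, by (11),
$$\|\Delta_3\|\lesssim\eta\rho+tr^2m/d\lesssim\eta(\sqrt v+\eta m).\tag{13}$$
Lemma 3.4 also gives $\|\sum_{i\in J}G_iG_i^\top\|\lesssim d$ w.h.p., so by Cauchy–Schwarz
$$\Big\|\sum_{i\in J}a_iG_iZ_i^\top\Big\|\lesssim\frac md\sqrt d\,\sqrt t\,r\lesssim\eta m.\tag{14}$$
The next lemma bounds the rest of $\Delta_2$.

**Lemma 3.7.** *The matrix $S=\sum_ib_iG_iZ_i^\top-n\mathbb E(bGZ^\top)$ satisfies $\|S\|\lesssim(1+\eta)\rho$ w.h.p.*

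*Proof.* If $\rho=0$, then $b=0$ almost surely and there is nothing to prove. Otherwise let $K=C_0(1+\eta)\rho$, where $C_0$ is a large absolute constant. No other constant below depends on $C_0$.

*Step 1: symmetrization.* Let $\theta_i$ be independent random signs, and let
$$W_k=\sum_{i\le k}\theta_ib_iG_iZ_i^\top.$$
For unit $u$ and $y$, (4) and (5) give $\operatorname{Var}(u^\top Sy)\le2(\sqrt d+r)^2v/d\le K^2$. Let $S'$ be an independent copy of $S$. Apply Chebyshev's inequality to $u^\top S'y$, where $u,y$ are top singular vectors of $S$. This gives
$$\mathbb P(\|S\|>4K)\le2\,\mathbb P(\|S-S'\|>2K)\le4\,\mathbb P(\|W_n\|>K).$$
Define the stopping time
$$T=\min\{k\le n:\ \|W_k\|>K\ \text{ or }\ \|W_k\|_F>rK\},$$
with $\min\emptyset=\infty$. It suffices to show that $T=\infty$ w.h.p.

*Step 2: expanding the square.* Put $y_i=W_{i-1}^\top G_i$. Then
$$W_k^\top W_k=D_k+\sum_{i\le k}\theta_iH_i,\tag{15}$$
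where
$$D_k=\sum_{i\le k}b_i^2\|G_i\|^2Z_iZ_i^\top,\qquad H_i=b_i(y_iZ_i^\top+Z_iy_i^\top).$$
By (4), $0\preceq D_k\preceq(\sqrt d+r)^2\sum_{i\le n}b_i^2Z_iZ_i^\top$. So (10) and (11) give, w.h.p. and for all $k$,
$$\|D_k\|\lesssim(1+\eta)^2\rho^2,\qquad\operatorname{tr}D_k\lesssim r^2(1+\eta)^2\rho^2.\tag{16}$$

*Step 3: the martingale part.* The event $\{i\le T\}$ is determined by the first $i-1$ samples and signs. On this event, $x\mapsto\|W_{i-1}^\top x\|$ is $K$-Lipschitz and has Gaussian mean at most $\|W_{i-1}\|_F\le rK$. Since $G_i$ is independent of $b_i$ and of the past, (G) gives
$$\mathbb P\big(\exists\,i\le\min(T,n):\ b_i>0,\ \|y_i\|>2rK\big)\le n\mathbb P(b>0)\,e^{-r^2/2}\le\delta.$$
Let $\tilde H_i=H_i\mathbf 1(i\le T,\ \|y_i\|\le2rK)$. Then w.h.p.
$$\sum_{i\le\min(T,n)}\theta_iH_i=\sum_{i\le n}\theta_i\tilde H_i.$$

The matrices $\theta_i\tilde H_i$ are martingale differences of norm at most $4\alpha r^2K$. Moreover,
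$$H_i^2\preceq2b_i^2\big(r^2y_iy_i^\top+\|y_i\|^2Z_iZ_i^\top\big).$$
Independence of $G_i$ and $b_i$ gives $\mathbb E_{i-1}(b_i^2y_iy_i^\top)=(\mathbb Eb^2)W_{i-1}^\top W_{i-1}$. Therefore, by (5),
$$\sum_i\mathbb E_{i-1}\tilde H_i^2\preceq2r^2K^2(n\mathbb Eb^2)I+8r^2K^2\,n\mathbb E(b^2ZZ^\top)\preceq\frac{18r^2K^2v}dI.$$
By (F), w.h.p.
$$\Big\|\sum_i\theta_i\tilde H_i\Big\|\lesssim rK\sqrt{\frac{v\log d}d}+\alpha r^2K\log d\lesssim K\eta\rho.\tag{17}$$
Likewise $|\operatorname{tr}\tilde H_i|\le4b_ir^2K$, so the scalar case of (F) gives, w.h.p.,
$$\Big|\sum_i\theta_i\operatorname{tr}\tilde H_i\Big|\lesssim r^2K\Big(\sqrt{\frac{v\log d}d}+\alpha\log d\Big)\lesssim r^2K\eta\rho.\tag{18}$$

*Step 4: conclusion.* Suppose that all these events hold and that $T\le n$. Take the norm and the trace in (15) at $k=T$, and use (16)–(18). We obtain
$$K^2<\max\big(\|W_T\|^2,\ r^{-2}\|W_T\|_F^2\big)\le C\big((1+\eta)^2\rho^2+K\eta\rho\big)\le C(C_0^{-2}+C_0^{-1})K^2.$$
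This is impossible for $C_0$ large enough. ∎

Combining (12)–(14) with Lemma 3.7, we find that w.h.p.
$$\|\Delta\|\le m+C(1+\eta)(\sqrt v+\eta m).$$
Lemma 3.5 now gives the upper bound in (2). This completes the proof of Theorem 1.1. ∎

### 3.3 Proof of the phase transition (Theorem 1.2)

Take $\delta=1/\log d$ and $\varepsilon=e^{-d/\log d}$. Then $\Lambda=O(d/\log d)$, so $\eta$ is bounded and $\Lambda\log^2(1/\delta)\ll d$. Both (2) and (3) hold with probability tending to one, which gives the two-sided bound.

Write $\sigma=\|\Sigma_A\|$. By Lemma 3.1,
$$\|\bar Y_A\|/\sqrt d\to1\text{ in }L^2,\qquad\operatorname{tr}\Sigma_A\sim d,\qquad1-o(1)\le\sigma=O(d/\log d).\tag{19}$$
By definition, $B\le\sigma$ and $V\le d\alpha(1+\sigma)$. Also $d\alpha\le M$ with probability tending to one, by Lemma 3.2. So (2) and (3) imply, for some constant $K'$ and with probability tending to one,
$$\Big|\mathcal E-\frac B\sigma\Big|\le K'\Big(\frac M\sigma+\sqrt{\frac M\sigma}\Big)+o(1),\qquad\mathcal E\ge c\,\frac{M+B}\sigma-o(1).$$
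The three assertions follow. ∎

### 3.4 Proof of Propositions 1.3, 1.4, 1.5 and 2.1

#### 3.4.1 Proof of Proposition 1.3

Let $k=\min(d,\lfloor\log(1/p)\rfloor)$. The hypothesis gives $k\log k\gg d$. Take
$$A=\Big\{x:\max_{j\le k}|x(j)|\ge s\Big\},\qquad n=\Big\lceil\sqrt{dk\log k}\,/p\Big\rceil,$$
with $s$ chosen so that $A$ has probability $p$. Then $d\ll np\ll k\log k$.

Since $\ell_A=\xi_A/p$, we have $M\le d/(np)\to0$. For large $d$ we have $(1-p)^n<1/d\le\delta$, so $\tau=1/p$ and $B=0$.

By symmetry, $\mu_A=0$ and $\Sigma_A$ is diagonal. Its last $d-k$ diagonal entries equal $1$, and its first $k$ are equal to one another. The sum of the first $k$ is at least $s^2$. It is also at most $C\log(1/p)$, by Lemma 3.1 in dimension $k$. Moreover $p\ge\mathbb P(|Y(1)|\ge s)\gtrsim e^{-s^2}$, so $s^2\gtrsim\log(1/p)\ge k$ for large $d$. Hence $\|\Sigma_A\|\asymp s^2/k\gtrsim1$.

The counts $N_j=\#\{i:|X_i(j)|\ge s\}$, $j\le k$, are independent binomial variables with success probability at least $p/k$. Let $\lambda=np/k$, so that $1\ll\lambda\ll\log k$. Fix $K\ge1$ and let $l=\lceil K\lambda\rceil$. Then
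$$\mathbb P(N_j\ge l)\ge\binom nl\Big(\frac pk\Big)^l\Big(1-\frac pk\Big)^n\ge\Big(\frac\lambda l\Big)^le^{-2\lambda}=k^{-o(1)}.$$
So, with probability tending to one, some $N_j$ is at least $K\lambda$. For this $j$,
$$(\hat\Sigma_A)_{jj}\ge\frac{s^2N_j}{np}\ge\frac{Ks^2}k\gtrsim K\|\Sigma_A\|.$$
Since $K$ is arbitrary, $\mathcal E\Rightarrow\infty$. ∎

#### 3.4.2 Proof of Proposition 1.4

In both cases $\sup_{\|u\|=1}\mathbb E\langle\bar Y_A,u\rangle^4$ is bounded. If $\inf_dp>0$, this follows from Lemma 3.1. If $A$ is convex, it follows from the Brascamp–Lieb moment inequality [5, Theorem 5.1], which gives $\mathbb E\langle\bar Y_A,u\rangle^4\le\mathbb E\langle Y,u\rangle^4=3$. With (19), this shows that $\|\Sigma_A\|$ is of order one. The divergence criterion then follows from Theorem 1.2.

Let $q=\mathbb P(\ell_A(Y_A)>\tau)$. Cauchy–Schwarz gives $B=O(\sqrt q)$. Taking the trace and using (19) gives
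$$B\ge d^{-1}\mathbb E(\|\bar Y_A\|^2;\ell_A(Y_A)>\tau)=q-o(1).$$
Thus $B\to0$ if and only if $q\to0$.

Suppose that $M\Rightarrow0$. By Lemma 3.2, $d\alpha\to0$, and the weights exceeding $\alpha$ sum to at most $3tM/d$ with probability tending to one. The sum $\sum_iw_i\mathbf 1(w_i\le\alpha)$ has mean $1-q$ and variance at most $\alpha$. Hence $\hat1-(1-q)\Rightarrow0$, and Theorem 1.2 gives the consistency criterion. ∎

#### 3.4.3 Proof of Proposition 1.5

In this proof, constants may depend on the hypotheses. Take $\delta=1/d$, fix $1<\beta<\min(2,\gamma')$, and let $x=(d/n)^{1-1/\beta}$.

The marginals of $\bar Y_A$ have bounded moments of every order, because $f|_A\le f/p$. Also $\mathbb E\ell_A(Y_A)^{\gamma'-1}$ is bounded. Hölder's inequality therefore gives, uniformly in unit $u$,
$$\mathbb E\,\ell_A(X)^\beta(1+|\langle\bar X,u\rangle|^{2\beta})=\mathbb E\,\ell_A(Y_A)^{\beta-1}(1+|\langle\bar Y_A,u\rangle|^{2\beta})\lesssim1.$$
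Another application of Hölder's inequality, with Lemma 3.2, gives $B\lesssim(t/n)^{1-1/\beta}\le x$. We also have $V\lesssim(d/n)\tau^{2-\beta}$. So on the event $d\alpha\le M$,
$$\sqrt V\lesssim M^{1-\beta/2}x^{\beta/2}\le\min\big(M+x,\ (1+M)x^{\beta/2}\big).$$

If $n\gg d$, apply (2) with $\varepsilon=1/d$. Then $\eta\to0$ and $x\to0$, which proves the second assertion.

For the first assertion, apply (2) with $\varepsilon=1/n\le x$. With probability $1-O(1/d)$,
$$\|\hat\Sigma_A-\Sigma_A\|\lesssim(1+\eta^2)(M+x).$$
If $\log n\le d/\log d$, then $\eta$ is bounded, and we take $\beta=\gamma$. Otherwise $d\le\log^2n$ and $\eta^2\lesssim\log n$, and we take a fixed $\beta>\gamma$. Markov's inequality gives $\max_i\ell_A(X_i)\le(nd)^{1/\beta}$ with probability $1-O(1/d)$. The error is then $\lesssim n^{1/\beta-1}\log^5n\lesssim n^{1/\gamma-1}$, as required. ∎

#### 3.4.4 Proof of Proposition 2.1

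Let $z=\sum_iw_i\bar X_i$ and $\sigma=\|\Sigma_A\|$. Since $\check\Sigma=\hat\Sigma_A/\hat1-zz^\top/\hat1^2$, it suffices to show that $\|z\|^2/\sigma\Rightarrow0$. Theorem 1.2 and Lemma 3.2 give $M/\sigma\Rightarrow0$, $B\ll\sigma$ and $d\alpha\ll\sigma$.

Split $z=z_1+z_2$ according to whether $w_i\le\alpha$ or $w_i>\alpha$. Since $\mathbb E\bar Y_A=0$, we have $\mathbb Ez_1=-\mathbb E(\bar Y_A;\ell_A(Y_A)>\tau)$, so $\|\mathbb Ez_1\|^2\le B$. By (19),
$$\mathbb E\|z_1\|^2\le B+\alpha\operatorname{tr}\Sigma_A\ll\sigma.$$
By Cauchy–Schwarz and Lemma 3.2, $\|z_2\|^2\le(3tM/d)\|\hat\Sigma_A\|$ with probability tending to one. Here $\|\hat\Sigma_A\|/\sigma\Rightarrow1$. Finally, $tM/d\Rightarrow0$, because $t=\log\log d$ and $\sigma=O(d/\log d)$. ∎
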